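# Sharp calibration bounds for Bayesian matrix normal graphical models with an inverse-Wishart temporal prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian matrix normal graphical models estimate a brain network from $n$ subjects, $v$ regions and $T$ scans, using an inverse-Wishart prior with $b$ degrees of freedom for the temporal covariance. We ask by what factor this prior can overstate the evidence about the network, and obtain the answer $1+b/(nv)$ in two senses. First, let the scale of the precision matrix be a priori independent of its shape, with a log-concave prior on the log scale. Then the Bayes factor of any fixed shape against the true one, raised to the power $nv/(nv+b)$, has expectation at most one. This holds in every finite sample and for every temporal covariance. If each subject has its own temporal covariance, the power becomes $v/(nv+b)$. Neither power can be increased when the scale prior has compact support. Second, we prove an edgewise Bernstein–von Mises theorem under a flat prior on the precision matrix and a mild spectral condition. Here $n\to\infty$, $T$ and $b$ are proportional to $nv$, and $v$ may grow arbitrarily fast. The ratio of sampling variance to posterior variance is the same for all edges, can be estimated from one posterior draw, and has asymptotic worst case $1+b/(nv)$.

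**KEYWORDS**

Bernstein–von Mises theorem, e-values, functional connectivity, matrix normal graphical models, power posterior

## 1 | INTRODUCTION

Functional connectivity is often summarized by partial correlations between the fMRI time series of brain regions. These series are serially correlated, so any statement of uncertainty about the network depends on how time is modeled. Kundu and Risk (2021) proposed a Bayesian matrix normal graphical model (BMNGM), which combines a graphical lasso prior on the network (Wang, 2012) with an inverse-Wishart prior on an unstructured temporal covariance. They fit it by optimization and by Markov chain Monte Carlo (MCMC), and report posterior quantiles of partial correlations for the Human Connectome Project (HCP).

The inverse-Wishart prior makes the method scalable, but the covariance of a filtered or long-memory series does not resemble a draw from it. Nor need the data overwhelm the prior. Propriety forces $b>T-1$, while the data supply only $nv$ time series. This raises the question studied here: *over all true temporal covariances, how much can the posterior overstate what is known about the network?*

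Existing matrix normal theory does not address this question. There are error bounds for point estimators (Zhou, 2014; Franks *et al.*, 2021; He and Cheng, 2026) and frequentist edge tests that plug in an estimated temporal covariance (Xia and Li, 2017). Bernstein–von Mises theorems for precision matrices concern independent observations (Gao and Zhou, 2016; Sarkar *et al.*, 2023). In the BMNGM the number of nuisance parameters can be proportional to the total number of measurements.

The closest ideas come from work on power posteriors (Grünwald and van Ommen, 2017). A learning rate is safe if the likelihood ratio against the truth, raised to that power, has expectation at most one. This is the strong central condition of van Erven *et al.* (2015), and it yields finite-sample confidence sets (Wasserman *et al.*, 2020; Dey *et al.*, 2024). Safe rates are available for some exponential families and generalized linear models (Grünwald and Mehta, 2020; de Heide *et al.*, 2020). Under misspecification they typically depend on the unknown distribution, and Dey *et al.* (2024) choose the rate by bootstrap. Exact results are known for improper right Haar priors (Pérez-Ortiz *et al.*, 2024), which Gerard and Hoff (2015) used for Kronecker models. For a Gaussian mean with estimated covariance, Percival *et al.* (2022) adjust a posterior exponent to match frequentist variability.

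We give an explicit safe rate for the proper conjugate prior, which depends on no unknown quantity, and show that it is sharp. We then find the asymptotic coverage of edgewise credible intervals under a flat network prior, where the same constant appears as the worst case. To our knowledge, neither result was previously available for a matrix normal model with a proper temporal prior.

## 2 | METHODOLOGY

### 2.1 | Proposed approach

Let $X_1,\dots,X_n$ be $T\times v$ data matrices with $v\ge2$, and put $p=nv$. The working model is

$$X_i\sim MN(\mathbf 0,\Omega^{-1}\otimes\mathcal K),\qquad \pi(\mathcal K)\propto\det(\mathcal K)^{-(b+T+1)/2}e^{-\operatorname{tr}(D\mathcal K^{-1})/2},$$

with $D\succ0$ and $b>T-1$. Integrating out $\mathcal K$ gives

$$L(\Omega)=\det(\Omega)^{nT/2}\det\{D+W(\Omega)\}^{-(p+b)/2},\qquad W(\Omega)=\sum_{i=1}^nX_i\Omega X_i^\top. \tag{1}$$

We study the power posterior $\Pi_\gamma(d\Omega)\propto L(\Omega)^\gamma\pi(d\Omega)$. The ordinary posterior has $\gamma=1$, and we propose $\gamma=p/(p+b)$.

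The proposal rests on the following inequality. Let $d_k(A)$ be the sum of the principal $k\times k$ minors of $A$, with $d_0=1$. All proofs are in Appendix A.

**Lemma 1.** *Let $M$ be a $q\times q$ positive definite matrix with determinant one, and let $O$ be a Haar orthogonal matrix. Fix a $T\times q$ matrix $Z$ and a $T\times T$ matrix $A\succeq0$ with $d_k(A+ZZ^\top)>0$. Then, for $0\le a\le q/2$,*

$$E\,d_k(A+ZOMO^\top Z^\top)^{-a}\le d_k(A+ZZ^\top)^{-a}.$$

### 2.2 | Prior on the scale and shape of the precision matrix

Write $\Omega=e^u\Theta$ with $\det\Theta=1$. The shape $\Theta$ determines the network and all partial correlations, while $u$ is not identified in the sampling model. We consider product priors $\pi_{\rm sh}(d\Theta)\varpi(du)$ and define

$$L_\gamma(\Theta)=\int L(e^u\Theta)^\gamma\,\varpi(du).$$

Thus $L_1(\Theta)/L_1(\Theta_0)$ is the Bayes factor between two shapes.

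One example is the constraint $\det\Omega=1$ combined with any prior on the shape, sparse or not. Another is the Bayesian graphical lasso $\pi(\Omega\mid\lambda)\propto\lambda^{v(v+1)/2}e^{-\lambda|\Omega|_1/2}$ with the vague hyperprior $\pi(\lambda)\propto1/\lambda$, where $|\cdot|_1$ is the entrywise norm. Integrating out $\lambda$ gives $\pi(\Omega)\propto|\Omega|_1^{-v(v+1)/2}$, which is a proper shape prior times a flat $\varpi$.

### 2.3 | Computational algorithm

Suppose $\gamma=q/(p+b)$ for an integer $q$. Then $\det(D+W)^{-q/2}$ is proportional to $\int e^{-\operatorname{tr}\{V^\top(D+W)V\}/2}dV$, taken over $T\times q$ matrices. A Gibbs sampler for $\Pi_\gamma$ therefore alternates two steps.

1. Draw $VV^\top$ from the possibly singular Wishart law with $q$ degrees of freedom and scale $\{D+W(\Omega)\}^{-1}$.
2. Update $\Omega$ under $\pi(\Omega)\det(\Omega)^{\gamma nT/2}\exp\{-\operatorname{tr}(\Omega\sum_iX_i^\top VV^\top X_i)/2\}$.

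This is the usual sampler with $p+b$ replaced by $q$ and $nT$ replaced by $\gamma nT$.

## 3 | THEORETICAL PROPERTIES

The first result holds for all $n$, $v$ and $T$, and allows subjects to differ in their temporal covariances.

**(C1)**: The $X_i\sim MN(\mathbf 0,\Theta_0^{-1}\otimes\mathcal K_i)$ are independent, with $\det\Theta_0=1$ and $\mathcal K_i\succeq0$. The subjects form groups of size at least $g$, within which $\mathcal K_i$ is constant.

**(C2)**: The measure $\varpi$ is a point mass or has a log-concave, possibly improper, density, and $L_\gamma$ is finite almost surely.

The BMNGM has $g=n$, while $g=1$ places no restriction on the $\mathcal K_i$. For flat $\varpi$, finiteness means $\operatorname{rank}W>pT/(p+b)$, which holds whenever the $\mathcal K_i$ are nonsingular.

**Theorem 1.** *Let $\gamma,\eta>0$.*

*(i) Under (C1) and (C2), if $\gamma\eta\le gv/(nv+b)$, then for every shape $\Theta$,*

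$$E\{L_\gamma(\Theta)/L_\gamma(\Theta_0)\}^{\eta}\le1. \tag{2}$$

*(ii) Under (C1) and (C2), let $\gamma\le gv/(nv+b)$ and let $\pi_{\rm sh}$ be proper. Let $r(\Theta)$ be the density of the shape under $\Pi_\gamma$ relative to $\pi_{\rm sh}$. Then $\{\Theta:r(\Theta)>\alpha\}$ contains $\Theta_0$ with probability at least $1-\alpha$.*

*(iii) Suppose that either (a) $\varpi$ has compact support, and $g=n$ or $g\le n/2$; or (b) $\varpi$ is flat, $g=n$, and $pT/(p+b)$ is an integer. If $\gamma\eta>gv/(nv+b)$, then for every $\Theta\ne\Theta_0$, inequality (2) fails for some positive definite $\mathcal K_i$ satisfying (C1).*

With $\gamma=1$ and $g=n$, part (i) says that a log Bayes factor becomes valid evidence after division by $1+b/(nv)$, whatever $D$ and $\mathcal K$ are. Part (ii) gives simultaneous confidence for all network features shared by every member of the region, such as edge signs or bounds on modularity.

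The independence of scale and shape cannot simply be dropped. Under the graphical lasso prior with fixed $\lambda$, the law of $e^u$ given $\Theta$ is gamma with rate $\lambda|\Theta|_1/2$. As $\mathcal K\to0$, the Bayes factor of $I$ against $\Theta_0\neq I$ tends to $(|\Theta_0|_1/v)^{pT/2}>1$. No positive power is then safe.

We next consider credible intervals for a single partial correlation $\rho=-\omega_{jk}/(\omega_{jj}\omega_{kk})^{1/2}$. All parameters may vary with $n$.

**(C3)**: Condition (C1) holds with a common $\mathcal K\succ0$, and $\pi(\Omega)\propto1$. As $n\to\infty$, $T/p\to\tau$ and $b/p\to\beta$ with $0<\tau\le\beta<\infty$. The true value $\rho_0$ is bounded away from $\pm1$.

**(C4)**: After rescaling $\mathcal K$ by suitable constants, the empirical eigenvalue distributions of $D^{-1}\mathcal K$ are tight in $(0,\infty)$.

The flat prior is the case $\lambda=0$ of the BMNGM. There is no condition on the growth of $v$, or on the sparsity or eigenvalues of $\Theta_0$. By Szegő's theorem, (C4) holds for $D\propto I$ and any fixed stationary process with an almost everywhere positive spectral density, including long-memory processes.

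Let $s_1\ge\dots\ge s_p$ be the nonzero eigenvalues of $D^{-1}W(\Theta_0)$, padded with zeros. Put $m=T/(p+b)$ and $h_j=c_*s_j/(1+c_*s_j)$, where $c_*>0$ is the unique value for which $p^{-1}\sum_jh_j=m$. With $m_2=p^{-1}\sum_jh_j^2$, define

$$\kappa=\Big(1+\frac b{nv}\Big)\frac{m_2-m^2}{m-m^2},\qquad \sigma^2=\frac{(1-\rho_0^2)^2}{nT(1-m)}. \tag{3}$$

**Theorem 2.** *Assume (C3) and (C4), and fix $\gamma>0$. Then $\Pi_\gamma$ is proper with probability tending to one, and the following hold.*

*(i) There is a random variable $\xi$, determined by the data and $\Theta_0$, such that*

$$\sup_t\Big|\Pi_\gamma\Big(\frac{\rho-\rho_0}\sigma\le t\Big)-\Phi\{\gamma^{1/2}(t-\xi)\}\Big|\to0$$

*in probability. Moreover, $E(e^{it\xi}\mid\kappa)-e^{-\kappa t^2/2}\to0$ in probability for each $t$.*

*(ii) With $z=\Phi^{-1}(1-\alpha/2)$, the equal-tailed $1-\alpha$ credible interval has coverage*

$$E\big[2\Phi\{z/(\gamma\kappa)^{1/2}\}-1\big]+o(1).$$

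*(iii) Always $0\le\kappa\le1+b/(nv)$. For every $\epsilon>0$, some sequence $\mathcal K$ satisfying (C4) has $\kappa\ge1+\beta-\epsilon$ with probability tending to one.*

*(iv) Draw one $\Omega$ from $\Pi_\gamma$, and define $\hat\kappa$ by (3) with $m_2$ replaced by $p^{-1}\operatorname{tr}([W(\Omega)\{D+W(\Omega)\}^{-1}]^2)$. Then $\hat\kappa-\kappa\to0$ in probability. If $\tau<1$, stretching the credible interval about the posterior median by the factor $(\gamma\hat\kappa)^{1/2}$ gives coverage tending to $1-\alpha$.*

The ordinary posterior therefore has worst-case limiting coverage $2\Phi\{z/(1+\beta)^{1/2}\}-1$. The largest power that protects against every sequence in (C4) is $1/(1+\beta)$, in agreement with Theorem 1. A single power cannot usually calibrate all coordinates of a misspecified posterior. Here one correction serves every edge, because $\kappa$ does not depend on $(j,k)$.

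## 4 | IMPLICATIONS FOR STUDY DESIGN

Table 1 evaluates the bounds at $b=T$, essentially the smallest value giving a proper prior. Larger $b$ makes every entry worse. The first two rows are the smaller HCP group and one simulation design of Kundu and Risk (2021).

**TABLE 1** Divisors for the log Bayes factor (Theorem 1) and worst-case limiting coverage of ordinary 95% intervals (Theorem 2)

| $n$ | $v$ | $T$ | Divisor, common $\mathcal K$ | Coverage, common $\mathcal K$ | Divisor, individual $\mathcal K_i$ |
|---|---|---|---|---|---|
| 137 | 360 | 1200 | 1.02 | 94.7% | 140.3 |
| 20 | 100 | 500 | 1.25 | 92.0% | 25 |
| 10 | 100 | 1200 | 2.20 | 81.4% | 22 |
| 10 | 40 | 1200 | 4.00 | 67.3% | 40 |

*Note.* The entries are evaluations of the formulas, not simulation results.

At the HCP sample size, the temporal prior causes little overconfidence if subjects share a temporal covariance. Long scans on few subjects are less well protected. For $D\propto I$, the worst case in Theorem 2 is approached by an ideal filter that passes a fraction $nv/(nv+b)$ of the frequencies above a small noise floor. The last column shows that, in the worst case, assuming a common $\mathcal K$ matters much more than the prior placed on it.

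## 5 | DISCUSSION

The constant $1+b/(nv)$ governs both finite-sample Bayes factors and asymptotic edgewise coverage. Correcting for it requires changing two numbers in the Gibbs sampler.

The results have several limits. Theorem 1 allows any shape prior, but its confidence region is joint and will be conservative for one edge. Theorem 2 is edgewise, but it assumes a flat prior and does not cover shrinkage bias when $\lambda>0$. Centering and common linear filtering are covered by Theorem 1, subject to (C2), since $\mathcal K_i$ may be singular. Neither theorem covers region-specific temporal covariances or the division of each series by its sample standard deviation.

## APPENDIX A: PROOFS

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Positive constants $c,C$ may change between lines. We use four published facts.

**(F1)** If $U$ is a uniform $q\times j$ matrix with orthonormal columns and $M\succ0$, then $E\det(U^\top MU)^{-q/2}=\det(M)^{-j/2}$ (Chikuse, 1990).

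**(F2)** Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa, 1973).

**(F3)** If $f$ is $\Lambda$-Lipschitz on $SO(p)$ in Frobenius norm, then $\Pr(|f-Ef|>t)\le2e^{-cpt^2/\Lambda^2}$ under Haar measure (Meckes, 2019, Chapter 5).

**(F4)** The equation $\phi'(y)-y\phi(y)=1(y\le t)-\Phi(t)$ has an absolutely continuous solution with $|\phi|,|\phi'|\le1$ (Chen *et al.*, 2011, Lemma 2.3).

### A.1 | Proof of Lemma 1

By Jensen's inequality we may take $a=q/2$. By Fatou's lemma, applied to $A+\epsilon I$, we may take $A\succ0$. Put $M'=OMO^\top$. The principal minor indexed by $J$ equals

$$\det(A_{JJ})\det(I+M'Z_J^\top A_{JJ}^{-1}Z_J).$$

Diagonalize $Z_J^\top A_{JJ}^{-1}Z_J$, expand the second determinant in principal minors, and sum over $J$. This gives

$$d_k(A+ZM'Z^\top)=\sum_\iota w_\iota\det(U_\iota^\top M'U_\iota).$$

Here $w_\iota\ge0$, each $U_\iota$ has orthonormal columns (possibly none), and neither depends on $M'$. Setting $M'=I$ shows that $\sum_\iota w_\iota=d_k(A+ZZ^\top)$. By convexity,

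$$\left\{\frac{d_k(A+ZM'Z^\top)}{d_k(A+ZZ^\top)}\right\}^{-q/2}\le\frac{\sum_\iota w_\iota\det(U_\iota^\top M'U_\iota)^{-q/2}}{\sum_\iota w_\iota}.$$

Each $O^\top U_\iota$ is uniform, so the right side has mean one by (F1). ∎

### A.2 | Proof of Theorem 1

*Part (i).* For group $l$, of size $g_l$, let $Z_l$ be the $T\times g_lv$ concatenation of its matrices $D^{-1/2}X_i\Theta_0^{1/2}$. Let $M_l=I_{g_l}\otimes\Theta_0^{-1/2}\Theta\Theta_0^{-1/2}$, which has determinant one. Then

$$D^{-1/2}W(\Theta)D^{-1/2}=\sum_lZ_lM_lZ_l^\top.$$

The rank $r_0$ of this matrix does not depend on $\Theta$. For $0\le k\le r_0$, put

$$x_k=\log d_k\Big(\sum_lZ_lM_lZ_l^\top\Big),\qquad x_k^0=\log d_k\Big(\sum_lZ_lZ_l^\top\Big).$$

Up to an additive constant, $\log L_\gamma(\Theta)$ equals

$$F(x)=\log\int e^{\gamma pTu/2}\Big(\sum_{k=0}^{r_0}e^{ku+x_k}\Big)^{-\gamma(p+b)/2}\varpi(du).$$

The integrand is jointly log-concave in $(x,u)$, so $F$ is concave by (C2) and (F2). Differentiation under the integral gives $\nabla F(x^0)=-\gamma(p+b)\bar q/2$. Here $\bar q$ is a probability vector depending only on $\sum_lZ_lZ_l^\top$. Put $a=\gamma\eta(p+b)/2\le gv/2$. Concavity of $F$ and convexity of the exponential give

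$$\Big\{\frac{L_\gamma(\Theta)}{L_\gamma(\Theta_0)}\Big\}^\eta\le\exp\Big\{-a\sum_k\bar q_k(x_k-x_k^0)\Big\}\le\sum_k\bar q_ke^{-a(x_k-x_k^0)}. \tag{4}$$

The columns of $Z_l$ are independent, identically distributed, centered Gaussian vectors. We may therefore replace each $Z_l$ by $Z_lO_l$, with independent Haar matrices $O_l$. This leaves $\bar q$ and $x^0$ unchanged. Condition on the $Z_l$ and integrate over the $O_l$ one at a time, applying Lemma 1 with $A$ equal to the contribution of the other groups. Each $e^{-a(x_k-x_k^0)}$ then has conditional mean at most one, and (2) follows from (4).

*Part (ii).* By Tonelli's theorem and (i), $1/r(\Theta_0)=\int L_\gamma(\Theta)/L_\gamma(\Theta_0)\,\pi_{\rm sh}(d\Theta)$ has mean at most one. Apply Markov's inequality.

*Part (iii).* We generate the data from fixed standard Gaussian matrices and let $t\to\infty$.

In case (a), give $g$ subjects the covariance $\operatorname{diag}(t,t^{-1},\dots,t^{-1})$ and any others the covariance $t^{-1}I$. The $(1,1)$ entry of $W(\Theta)$ is $t\,y^\top M_1y+o(1)$, where $y$ is standard Gaussian in $\mathbb R^{gv}$. The rest of its first row and column is bounded, and all other entries tend to zero. Hence $t^{-1}\det\{D+e^uW(\Theta)\}$ converges to a constant times $e^uy^\top M_1y$, uniformly for bounded $u$.

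In case (b), put $k=pT/(p+b)$, so that $1\le k<\min(p,T)$. Take $\mathcal K=D^{1/2}\operatorname{diag}(I_k,t^{-1}I)D^{1/2}$. Then $e^{x_j}$ has a positive limit for $j\le k$ and has exact order $t^{k-j}$ for $k<j\le r_0$. The integrand in $F$ is

$$\Big(\sum_je^{(j-k)u+x_j}\Big)^{-\gamma(p+b)/2}.$$

It is bounded and decays exponentially outside $[0,\log t]$. Inside this interval and far from its endpoints, only the term $j=k$ survives. So $L_\gamma(\Theta)/\log t$ converges to a constant times $\det(YM_1Y^\top)^{-\gamma(p+b)/2}$, where $Y$ is a standard Gaussian $k\times p$ matrix.

In both cases, the variable in (2) converges to $R^s$, where $s=\gamma\eta(p+b)/(gv)>1$ and $R=\det(U^\top M_1U)^{-gv/2}$. Here $U$ is uniform with between $1$ and $gv-1$ columns. By (F1), $ER=1$. Also $R$ is not constant, since $M_1$ is not a multiple of the identity. Thus $ER^s>1$, and Fatou's lemma completes the proof. ∎

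### A.3 | Moments under Haar conjugation

The traceless symmetric $q\times q$ matrices form an irreducible representation of the orthogonal group, of dimension $(q-1)(q+2)/2$. If a random element $R$ has a conjugation-invariant law and $B$ is a fixed element, it follows that

$$E\{\operatorname{tr}(BR)\}^2=\frac{2\|B\|_F^2\,E\|R\|_F^2}{(q-1)(q+2)}. \tag{5}$$

The next lemma uses the eigenfunction argument of Meckes (2009).

**Lemma 2.** *Let $P=O\operatorname{diag}(h_j)O^\top$ with $O$ Haar on $SO(p)$, where the fixed $h_j\in[0,1]$ have mean $m$ and mean square $m_2$. Let $A,B$ be symmetric with $\operatorname{tr}B=0$, and put $f=\operatorname{tr}(BP)$. For smooth $\phi$,*

$$Ef^2=\frac{2p(m_2-m^2)\|B\|_F^2}{(p-1)(p+2)},\qquad Ef\phi(f)=\frac1pE\big\{\|PB-BP\|_F^2\,\phi'(f)\big\}.$$

*Also $E\operatorname{tr}(BPAP)=\{m^2+O(1/p)\}\operatorname{tr}(AB)$, with a coefficient that does not depend on $A$ or $B$.*

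*Proof.* The first identity is (5) applied to $P-mI$. Let $\partial_{ij}$ denote differentiation along conjugation by rotations of the $(i,j)$ coordinate plane. Direct calculation gives $\sum_{i<j}\partial_{ij}^2P=-2pP+2\operatorname{tr}(P)I$. Hence

$$\sum_{i<j}\partial_{ij}^2f=-2pf,\qquad \sum_{i<j}(\partial_{ij}f)^2=2\|PB-BP\|_F^2.$$

Integration by parts gives the second identity. Taking $\phi(f)=f$ yields $E\operatorname{tr}(BPBP)=m_2\|B\|_F^2-pEf^2/2$. Polarization gives the last claim for traceless $A$, and both sides vanish for $A=I$. ∎

### A.4 | Proof of Theorem 2

**Step 1: reduction.** We first show that $m-m_2\ge\delta_0$ for some constant $\delta_0>0$, with probability tending to one.

Put $r_0=\min(p,T)$ and $\mathcal C=D^{-1/2}\mathcal KD^{-1/2}$. The positive $s_j$ are the squared singular values of $\mathcal C^{1/2}Y$, where $Y$ is a standard Gaussian $T\times p$ matrix. Fix $\epsilon>0$. By (C4), a change of rank at most $\epsilon r_0/4$ gives $\mathcal C^{1/2}$ a bounded condition number. By the Marchenko–Pastur law and interlacing, all but $\epsilon r_0$ of the positive $s_j$ are then within a bounded ratio of each other, with probability tending to one.

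The average $pm/r_0$ of the positive $h_j$ has a limit in $(0,1)$. For small $\epsilon$, the retained $h_j$ therefore have an average bounded away from $0$ and $1$. Their odds $c_*s_j$ are comparable, so each of them is bounded away from $0$ and $1$. The claim follows since $m-m_2=p^{-1}\sum_jh_j(1-h_j)$.

Until Step 7 we condition on $(s_j)$ with this property. All bounds are uniform in such $(s_j)$.

For a $v\times v$ matrix $A$, put $\tilde A=I_n\otimes A$. For a $p\times p$ matrix $F$, let $\langle F\rangle$ be the average of its $n$ diagonal $v\times v$ blocks. Define

$$Z=D^{-1/2}[X_1,\dots,X_n]\tilde\Theta_0^{1/2},\qquad S=c_*Z^\top Z,\qquad M=c_*^{-1}\Theta_0^{-1/2}\Omega\Theta_0^{-1/2}.$$

Then $S$ has the law of $O\operatorname{diag}(c_*s_j)O^\top$ with $O$ Haar. Relative to the congruence-invariant measure $\det(M)^{-(v+1)/2}dM$, the posterior density is proportional to $e^\ell$, where

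$$\ell(M)=N\{m'\log\det M-n^{-1}\log\det(I+\tilde MS)\},$$

$$N=\gamma n(p+b)/2\asymp n^2v,\qquad m'=m+(v+1)/(2N)=m+O(n^{-2}).$$

**Step 2: a good event.** Put $\varepsilon=n^{-1}\log n$ and $w=12\varepsilon/\delta_0$. Define $P_u=e^uS(I+e^uS)^{-1}$, $P=P_0$ and $\bar h(u)=p^{-1}\operatorname{tr}P_u$. Since $\bar h'(u)\ge e^{-|u|}\delta_0$, for large $n$ we have $\bar h(w)\ge m+4\varepsilon$ and $\bar h(-w)\le m-4\varepsilon$.

Define the linear map $\Psi(A)=\langle P\tilde AP\rangle-E\langle P\tilde AP\rangle$. Let $\mathcal E$ be the event that

$$\|\langle P_u\rangle-\bar h(u)I\|\le\varepsilon\quad(u=0,\pm w),\qquad \|\Psi(A)\|_*\le v\varepsilon\|A\|\quad\text{for all symmetric }A.$$

For a unit vector $x$, the function $x^\top\langle P_u\rangle x$ is $2n^{-1/2}$-Lipschitz in $O$. By (F3) and a $1/4$-net, the first condition fails with probability at most $6\cdot9^ve^{-cv\log^2n}$.

For symmetric $A,B$ of norm at most one, $\operatorname{tr}(B\langle P\tilde AP\rangle)$ is $4p^{1/2}/n$-Lipschitz. Using $1/4$-nets for both $A$ and $B$, the second condition fails with probability at most $2\cdot9^{v(v+1)}e^{-cv^2\log^2n}$. Thus $\Pr(\mathcal E)\to1$. Steps 3 to 5 take place on $\mathcal E$.

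**Step 3: propriety and localization.** Let

$$G(M)=\big\langle\tilde M^{1/2}S^{1/2}(I+S^{1/2}\tilde MS^{1/2})^{-1}S^{1/2}\tilde M^{1/2}\big\rangle.$$

If $x$ is a unit eigenvector of $M$ with eigenvalue $e^a$, then $\partial\ell/\partial a=N\{m'-x^\top G(M)x\}$. If this eigenvalue is the largest, then $M\preceq e^aI$ gives $x^\top G(M)x\ge x^\top\langle P_a\rangle x$. The reverse holds if it is the smallest. As $P_u$ increases with $u$ and $|m'-m|\le\varepsilon$,

$$x^\top G(M)x-m'\ \begin{cases}\ge2\varepsilon&\text{if }e^a\text{ is largest and }a\ge w,\\ \le-2\varepsilon&\text{if }e^a\text{ is smallest and }a\le-w.\end{cases} \tag{6}$$

Let $\mathcal U=\{M:\|\log M\|\le w\}$. Starting from $M$ with log eigenvalues $a_j$, continuously lower all currently largest eigenvalues until they reach $e^w$. Then raise the smallest ones to $e^{-w}$ in the same way. By (6),

$$\ell(M)\le\max_{\mathcal U}\ell-2N\varepsilon\sum_j(|a_j|-w)_+.$$

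In these coordinates, the invariant measure has density proportional to $\prod_{i<j}2|\sinh\{(a_i-a_j)/2\}|\le\exp(v\sum_j|a_j|/2)$. Since $N\varepsilon/v\to\infty$, the posterior is proper.

We next bound $G(M)$ under the posterior by a shift argument, of the kind used to show that smooth log densities have sub-Gaussian gradients (Negrea, 2022). Let $\Gamma=QM^{1/2}$, with $Q$ an independent Haar orthogonal matrix. Its density relative to Haar measure on $GL(v)$ is proportional to $e^{\ell(\Gamma^\top\Gamma)}$.

Fix a unit vector $x$. Replacing $\Gamma$ by $e^{txx^\top/2}\Gamma$ changes $\ell$ by

$$N\big[m't-n^{-1}\log\det\{I_n+(e^t-1)F\}\big],$$

where $0\preceq F\preceq I_n$ and $\operatorname{tr}F=n\,x^\top QG(M)Q^\top x$. By invariance of Haar measure, the exponential of this change has posterior mean one. Hoeffding's bound $\log\{1+(e^t-1)\theta\}\le t\theta+t^2/8$, valid for $\theta\in[0,1]$, now gives

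$$E_{\Pi}\exp\big[Nt\{m'-x^\top QG(M)Q^\top x\}\big]\le e^{Nt^2/8}\qquad(t\in\mathbb R).$$

A Chernoff bound, a $1/4$-net and (6) yield

$$\Pi_\gamma(\mathcal U^c)\le\Pi_\gamma\{\|G(M)-m'I\|\ge2\varepsilon\}\le2\cdot9^ve^{-2N\varepsilon^2}=o(1/N). \tag{7}$$

**Step 4: linearizing the score.** For traceless symmetric $B$, let $\partial_B$ denote differentiation along the flow $M\mapsto e^{tB/2}Me^{tB/2}$, which preserves the invariant measure. Then

$$\partial_B\ell=-N\operatorname{tr}(B\langle J\rangle),\qquad J=I-(I+\tilde MS)^{-1}.$$

Put $\Delta=M-I$. The matrix $\tilde M^{-1/2}J\tilde M^{1/2}$ is a symmetric contraction, so $J$ is bounded when $\|\Delta\|\le1/2$. The resolvent identity gives $J-P=(I-J)\tilde\Delta P$. On $\mathcal U$ it follows that

$$J=P+\tilde\Delta P-P\tilde\Delta P+O(\varepsilon^2),\qquad \langle\tilde\Delta P\rangle=\Delta\langle P\rangle=m\Delta+O(\varepsilon^2)$$

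in operator norm. Also $\|\Psi(\Delta)\|_F^2\le\|\Psi(\Delta)\|\,\|\Psi(\Delta)\|_*\le Cv\varepsilon^3$. By Lemma 2, for all traceless symmetric $B$,

$$-N^{-1}\partial_B\ell=\operatorname{tr}(B\langle P\rangle)+m(1-m)\operatorname{tr}(B\Delta)+\operatorname{tr}(BR). \tag{8}$$

Here $R=R(S,M)$ is the traceless symmetric matrix defined by (8), and $\|R\|_F^2\le Cv\varepsilon^3$ on $\mathcal E\cap\mathcal U$.

For orthogonal $Q$, the map $(S,M)\mapsto(\tilde QS\tilde Q^\top,QMQ^\top)$ preserves $\mathcal E$, $\mathcal U$ and the joint law of $S$ and a posterior draw. It conjugates both $R$ and $\Delta_0=vM/\operatorname{tr}M-I$. Hence (5) gives, for fixed symmetric $B$ with $\|B\|_F\le1$,

$$E[\{\operatorname{tr}(BR)\}^2;\mathcal E\cap\mathcal U]\le\frac{C\varepsilon^3}v=o(1/N),\qquad E[\{\operatorname{tr}(B\Delta_0)\}^2;\mathcal E\cap\mathcal U]\le\frac{C\varepsilon^2}v. \tag{9}$$

This use of symmetry is what removes any restriction on $v$.

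**Step 5: the posterior of one edge.** Let $x_1,x_2$ be columns $j,k$ of $\Theta_0^{1/2}$, normalized to unit length. Then $x_1^\top x_2=-\rho_0$ and

$$\rho=-x_1^\top Mx_2\big/(x_1^\top Mx_1\;x_2^\top Mx_2)^{1/2}.$$

The gradient at $M=I$ is

$$B_0=-\tfrac12(x_1x_2^\top+x_2x_1^\top)-\tfrac12\rho_0(x_1x_1^\top+x_2x_2^\top).$$

It is traceless, with nonzero eigenvalues $\pm(1-\rho_0^2)/2$. Since $\rho$ is unchanged when $M$ is replaced by $I+\Delta_0$, a Taylor expansion and (9) give, under the joint law,

$$\rho-\rho_0=\operatorname{tr}(B_0\Delta_0)+O_P(\varepsilon^2/v)=\operatorname{tr}(B_0\Delta)+O_P(\varepsilon^2v^{-1/2}). \tag{10}$$

The last remainder is $o_P(N^{-1/2})$. Now set $B=B_0/\|B_0\|_F$, $H=Nm(1-m)$, and

$$\zeta=-NH^{-1/2}\operatorname{tr}(B\langle P\rangle),\qquad y=H^{1/2}\operatorname{tr}(B\Delta)-\zeta.$$

On $\mathcal U$, equation (8) and direct differentiation give

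$$H^{-1/2}\partial_B\ell=-y-NH^{-1/2}\operatorname{tr}(BR),\qquad H^{-1/2}\partial_By=\operatorname{tr}(B^2M)=1+O(\varepsilon).$$

Let $\chi(M)=\min\{1,(2-4\|\Delta\|)_+\}$. For $|\phi|,|\phi'|\le1$, integration by parts along the flow gives

$$E_\Pi\big[\partial_B\{\chi\phi(y)\}+\chi\phi(y)\partial_B\ell\big]=0.$$

The cutoff equals one near $\mathcal U$. On its support, $\partial_B\chi$, $y$, $\partial_By$ and $\partial_B\ell$ are all $O(N)$, so (7) makes the contribution of $\mathcal U^c$ negligible. Dividing by $H^{1/2}$ and using (9), we obtain

$$\sup_{|\phi|,|\phi'|\le1}\big|E_\Pi[\chi\{\phi'(y)-y\phi(y)\}]\big|\to0$$

in probability. By (F4) and (7), the posterior distribution function of $y$ converges uniformly to $\Phi$, in probability.

Finally, $\|B_0\|_FH^{-1/2}=\sigma\gamma^{-1/2}$. With $\xi=\gamma^{-1/2}\zeta$, equation (10) becomes $(\rho-\rho_0)/\sigma=\xi+\gamma^{-1/2}y+o_P(1)$. This proves the first assertion of (i).

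**Step 6: the sampling law of the center.** We have $\xi=-a_n\operatorname{tr}(\tilde BP)$, where $a_n^2=(p+b)/\{2nm(1-m)\}$ and $\|\tilde B\|_F^2=n$. Lemma 2 gives $E\xi\phi(\xi)=E\Upsilon\phi'(\xi)$, with

$$\Upsilon=\frac{a_n^2}p\|P\tilde B-\tilde BP\|_F^2,\qquad E\Upsilon=E\xi^2=\frac{\kappa p^2}{(p-1)(p+2)}.$$

The function $\Upsilon$ is $Cn^{-1/2}$-Lipschitz in $O$, so $E|\Upsilon-\kappa|\to0$ by (F3). Hence $\psi(t)=Ee^{it\xi}$ satisfies $\psi'(t)=-t\kappa\psi(t)+o(1)$, locally uniformly in $t$. It follows that $\psi(t)-e^{-\kappa t^2/2}\to0$, completing (i).

**Step 7: the remaining parts.** By (i), the posterior quantile at level $\theta$ is $\rho_0+\sigma\{\xi+\gamma^{-1/2}\Phi^{-1}(\theta)+o_P(1)\}$. This proves (ii).

The bounds in (iii) follow from $m^2\le m_2\le m$. For sharpness, take $k=\lfloor pm\rfloor$ and let $\mathcal C$ have $k$ eigenvalues equal to one and the rest equal to a fixed $\delta>0$. This satisfies (C4). Since $\lim k/p<1$, the limits of the extreme singular values of Gaussian matrices give $s_k\ge cp$ and $s_{k+1}\le C\delta p$ with probability tending to one. These constants do not depend on $\delta$. Therefore

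$$(1-h_k)h_{k+1}\le s_{k+1}/s_k\le C\delta.$$

One of the sums $\sum_{j\le k}(1-h_j)$ and $\sum_{j>k}h_j$ is thus at most $p(C\delta)^{1/2}$. The two sums differ by less than one. Hence $m-m_2\le2(C\delta)^{1/2}+2/p$, and (iii) follows from (3) by taking $\delta$ small.

For (iv), the nonzero eigenvalues of $D^{-1}W(\Omega)$ are those of $\tilde MS$. On $\mathcal U$ they are within factors $e^{\pm w}$ of the $c_*s_j$, so $\hat\kappa-\kappa=O(\varepsilon)$. If $\tau<1$, then $p-T$ of the $h_j$ vanish, and $m_2-m^2\ge(1-T/p)m^2$. So $\kappa$ is bounded away from zero. The stretched interval has endpoints $\rho_0+\sigma\{\xi\pm z\kappa^{1/2}+o_P(1)\}$, and its coverage tends to $1-\alpha$ by (i). ∎
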